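# Only Multiplying Neurons Have Linear Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adder networks replace the product of an input and a weight by their negative absolute difference, and their framework allows any similarity measure $S(x,w)$ in this place. We ask for which measures a neuron with $d$ weights still has VC dimension $O(d)$. We prove, with no assumption on $S$, that this happens exactly when $S$ is a finite sum of products of a function of $x$ and a function of $w$. If $r$ products are needed, the VC dimension per weight is asymptotically between $\lfloor\log_2(r+1)\rfloor$ and $r$. For continuous measures on intervals there is a gap: the VC dimension is either $O(d)$ or $\Omega(d\log d)$. On compact intervals the second case gives at least $(\frac12-o(1))d\log_2 d$, uniformly in $S$. Without continuity there is no gap. It follows that every nondegenerate neuron built from additions, shifts, minima and maxima has VC dimension $\Theta(d\log d)$, and that along the $\ell_2$ to $\ell_1$ training schedule of adder networks only the starting point has linear capacity.

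**Index Terms:** adder network, similarity measure, VC dimension, rank, quantization.

## 1 Introduction

Multipliers account for much of the arithmetic cost of a neural network, and there are many proposals for replacing them. Chen *et al.* [1], [2] write the response of a filter as $\sum_j S(X_j,W_j)$, where $S$ is a similarity measure chosen by the designer. The choice $S=xw$ gives convolution, and $S=-|x-w|$ gives the adder network (AdderNet). Their training scheme passes through the measures $-|x-w|^p$ for $1\le p\le2$. Approximate multipliers [3] and lookup tables fit the same formula.

Changing $S$ does not change the number of parameters, and the universal approximation theorems of [1] suggest that adder and multiplier networks have similar expressive power. But the number of examples needed for distribution-free learning is governed by the Vapnik–Chervonenkis (VC) dimension. For a multiplier neuron with $d$ weights it is $d+1$. Which other similarity measures keep it proportional to $d$?

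One example appears in [1]. Since $-(x-w)^2=2xw-x^2-w^2$, the $\ell_2$ neuron is a multiplier neuron up to terms that depend on one argument only. Call the least number of products in such a decomposition the *rank* $r$ of $S$.

In this paper we show that such decompositions are the only source of linear capacity. Write $V_S(d)$ for the VC dimension of one neuron.

- For every $S$ on arbitrary sets, $V_S(d)=O(d)$ if and only if $r<\infty$ (Theorem 1).
- For every continuous $S$ on intervals, $V_S(d)\ge c\,d\log_2\min(r+1,d)$ with an absolute constant $c>0$ (Theorem 6). This order is optimal for all $r$ and $d$. Growth rates such as $d\log\log d$ are therefore impossible.
- For discontinuous $S$, the ratio $V_S(d)/d$ can tend to infinity arbitrarily slowly (Theorem 9).

High rank means that many bits of a weight can be recovered from linear combinations of its similarities to several inputs. The difficulty is that a neuron compares each weight with only one input. We overcome it with a code. A small fraction of the weights store sums along the lines of a finite plane, so that the similarity of a weight to a given input can be inferred from the *other* weights on a line through it. These lines are disjoint away from their common point, so one forward pass can probe the same weight many times.

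Section 2 discusses earlier work. Section 3 relates capacity to rank, and Section 4 treats continuous measures. Section 5 applies the results to adder, multiplication-free and quantized neurons. Section 6 lists what remains open.

## 2 Related Works

The capacity of the multiplier neuron is classical [4]. Maass [5] constructed threshold networks whose VC dimension is superlinear in the number of weights. Schmitt [6] did so for networks with local receptive fields, and Bartlett *et al.* [7] gave nearly tight bounds for ReLU networks. For a single unit, Maass and Schmitt [8] showed that a spiking neuron with $d$ programmable delays has VC dimension $\Theta(d\log d)$.

Distance-based neurons fire on metric balls. Dudley [9] showed that Euclidean balls have VC dimension $d+1$. Despres [10] obtained $\lfloor(3d+1)/2\rfloor$ for cubes and asked about other $\ell_p$ norms. Gillibert *et al.* [11] proved that boxes on the torus have VC dimension $(1+o(1))d\log_2d$. Their construction also stores about $\log_2d$ bits per coordinate. Bhusal *et al.* [12] recently placed the VC dimension of $\ell_1$ balls between $5\lfloor d/3\rfloor$ and $O(d\log d)$.

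Our proofs borrow three tools. Recovering a symbol from disjoint lines is the principle of the orthogonal Latin square codes of Hsiao *et al.* [13], and Fazeli *et al.* [14] used disjoint recovery sets to emulate replicated storage. Lemma 4 is an elementary integer version of Kashin's representation, as developed by Lyubarskii and Vershynin [15]. Continuity enters through a theorem of Banakh *et al.* [16] on sums of continua.

The capacity bounds above concern particular kinds of units. We know of no earlier result that classifies all similarity measures, in the way that Leshno *et al.* [17] classified the activation functions giving universal approximation.

## 3 Capacity and Rank

Let $S:\mathcal X\times\mathcal W\to\mathbb R$, where $\mathcal X$ and $\mathcal W$ are nonempty sets of input values and weight values. We write $[n]=\{1,\dots,n\}$.

### 3.1 Neurons with a General Similarity Measure

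**Definition 1.** The neuron with weights $W\in\mathcal W^d$ and threshold $\theta\in\mathbb R$ *fires* on $X\in\mathcal X^d$ if its response
$$Y(X,W)=\sum_{j=1}^dS(X_j,W_j)$$
is at least $\theta$. A finite set of inputs is *shattered* if each of its subsets is the exact set on which some neuron fires. The capacity $V_S(d)$ is the supremum of the sizes of shattered sets.

Clearly $V_S(d)\ge1$, and appending a constant input coordinate shows that $V_S$ is nondecreasing. By lowering $\theta$ slightly, any labelling of a shattered set can be realized with $Y\ne\theta$ on the whole set. A trainable batch normalization scale can only enlarge the class, so our lower bounds also hold in its presence.

**Definition 2.** The *rank* of $S$ is the least $r$ for which there are real functions satisfying
$$S(x,w)=u(x)+v(w)+\sum_{l=1}^r\alpha_l(x)\beta_l(w).\tag{1}$$
If there is no such representation, then $r=\infty$.

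Fix any base points $x_0\in\mathcal X$ and $w_0\in\mathcal W$, and put
$$T(x,w)=S(x,w)-S(x,w_0)-S(x_0,w)+S(x_0,w_0).$$
Then $T(x_0,\cdot)=0$ and $T(\cdot,w_0)=0$. A representation (1) gives $T=\sum_l(\alpha_l-\alpha_l(x_0))(\beta_l-\beta_l(w_0))$, and conversely a factorization of $T$ gives (1). Hence $r$ is the ordinary matrix rank of $T$.

Let $U_S$ be the space of functions on $\mathcal W$ spanned by the constants and the $T(x,\cdot)$. It has dimension $r+1$. It is also spanned by the constants and the differences $S(x,\cdot)-S(x',\cdot)$, so it does not depend on the base points.

### 3.2 Linear Capacity Means Finite Rank

**Theorem 1 (Capacity and Rank).** *Every similarity measure of rank $r\le\infty$ satisfies $V_S(d)\le rd+1$ and*
$$\liminf_{d\to\infty}\frac{V_S(d)}d\ge\lfloor\log_2(r+1)\rfloor .$$
*In particular, $V_S(d)=O(d)$ if $r$ is finite, and $V_S(d)/d\to\infty$ otherwise.*

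For the lower bound, we first describe how to read $b$ bits from a weight that may be probed repeatedly. We then simulate the repeated probes inside one neuron.

**Definition 3.** For integers $b,t\ge1$, a *$(b,t)$-reader* consists of weight values $\Omega=\{\omega_\sigma:\sigma\in\{0,1\}^b\}$ and input values $x_{ga},x'_{ga}$, for $g\in[b]$ and $a\in[t]$, such that the functions
$$f_g(w)=\sum_{a=1}^t\big[T(x_{ga},w)-T(x'_{ga},w)\big]$$
satisfy $f_g(\omega_\sigma)>f_g(\omega_{\sigma'})$ whenever $\sigma_g=1$ and $\sigma'_g=0$.

Let $\omega^g$ minimize $f_g$ among the $\omega_\sigma$ with $\sigma_g=1$. Then
$$\sigma_g=1\iff f_g(\omega_\sigma)-f_g(\omega^g)\ge0.\tag{2}$$

**Lemma 2.** *If some $\psi_1,\dots,\psi_b\in U_S$ take all $2^b$ strict sign patterns on $\mathcal W$, then $S$ has a $(b,t)$-reader for some $t$. Such functions exist whenever $2^b\le r+1$.*

*Proof.* Choose $\omega_\sigma$ so that $\psi_g(\omega_\sigma)$ is positive if $\sigma_g=1$ and negative otherwise. Write each $\psi_g$ as a constant plus a finite combination of the $T(x,\cdot)$. Drop the constant, perturb the coefficients slightly to rational numbers, and clear denominators. These steps preserve the finitely many strict inequalities in Definition 3. The result is a sum of terms $\pm T(x,\cdot)$, and adding copies of $T(x_0,\cdot)=0$ puts it in the required form.

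If $\dim U_S\ge2^b$, there are $2^b$ points whose evaluation functionals on $U_S$ are linearly independent. Members of $U_S$ take arbitrary values at these points, which proves the second claim. ∎

Fix a $(b,t)$-reader, a prime $q\ge t$ and an integer $m\ge1$. The neuron will have *storage coordinates* indexed by $\mathcal C=\mathbb F_q^2\times[m]$, with weights in $\Omega$. The inputs to be shattered, called *tests*, are indexed by $[b]\times\mathcal C$. Test $(g,z,h)$ is meant to read bit $g$ of the weight $W_{z,h}$.

Choose $t$ distinct directions in $\mathbb F_q^2$, and let $L_a(z)$ be the line through $z$ in direction $a$. The sets $L_a(z)\setminus\{z\}$ are pairwise disjoint. We may therefore define the input of test $(g,z,h)$ at coordinate $(z',h')$ by
$$X_{z',h'}=\begin{cases}x_{ga}&\text{if }z'\in L_a(z)\setminus\{z\}\text{ and }h'\ne h,\\ x'_{ga}&\text{if }z'\in L_a(z)\setminus\{z\}\text{ and }h'=h,\\ x_0&\text{otherwise.}\end{cases}$$

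For $D\subseteq\mathcal C$, write $T(x;D)=\sum_{j\in D}T(x,W_j)$. With $L=L_a(z)$, the indicators of the first two sets of coordinates are
$$\mathbf 1_{L\times([m]\setminus\{h\})}-\mathbf 1_{\{z\}\times[m]}+\mathbf 1_{\{(z,h)\}}\qquad\text{and}\qquad \mathbf 1_{L\times\{h\}}-\mathbf 1_{\{(z,h)\}}.$$
Summing over $a$ gives
$$\sum_{j\in\mathcal C}T(X_j,W_j)=f_g(W_{z,h})-f_g(\omega^g)+J(g,z,h),\tag{3}$$
where the *interference* $J$ is defined by
$$\begin{aligned}J(g,z,h)&=\sum_{a=1}^tA_{ga}(L_a(z),h)+B_g(z),\\ A_{ga}(L,h)&=T\big(x_{ga};L\times([m]\setminus\{h\})\big)+T\big(x'_{ga};L\times\{h\}\big),\\ B_g(z)&=f_g(\omega^g)-\sum_{a=1}^tT\big(x_{ga};\{z\}\times[m]\big).\end{aligned}\tag{4}$$

Regard $A_{ga}$ and $B_g$ as functions on all tests, equal to zero when the first index is not $g$. The $q^2m$ tests with first index $g$ fall into only $qm$ classes on which $A_{ga}$ is constant, and into $q^2$ classes on which $B_g$ is constant. These classes do not depend on the weights.

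We cancel $J$ using further coordinates. A *helper* is a pair $(x,E)$, where $x\in\mathcal X$ and $E$ is a set of tests. It occupies two coordinates, on which the tests in $E$ have inputs $(x,x_0)$ and all other tests have $(x_0,x)$. With weights $(w,w')$, its contribution to $\sum_jT(X_j,W_j)$ is
$$\big[T(x,w)-T(x,w')\big]\mathbf 1_E+T(x,w').\tag{5}$$
The last term is constant over the tests.

**Lemma 3.** *Suppose that $H$ helpers can be fixed so that, for all storage weights in $\Omega^{\mathcal C}$, some choice of helper weights contributes $-J$ up to a constant. Then*
$$V_S(q^2m+btqm+2H)\ge bq^2m.$$

*Proof.* Let $\Pi_g$ be the list containing, for each $a$, $(q-1)(m-1)$ copies of $x_{ga}$ and $q-1$ copies of $x'_{ga}$. The storage part of any test with first index $g$ is a rearrangement of $\Pi_g$ padded with $x_0$.

For each $g$, append $|\Pi_g|\le tqm$ coordinates with weight $w_0$. On them, tests with first index $g$ carry $x_0$ and all other tests carry $\Pi_g$. These coordinates add nothing to $\sum_jT(X_j,W_j)$. All tests are now rearrangements of one another, so
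$$Y(X,W)-\sum_jT(X_j,W_j)=\sum_j\big[S(X_j,w_0)+S(x_0,W_j)-S(x_0,w_0)\big]$$
is constant over the tests.

Given labels $y(g,z,h)\in\{0,1\}$, set $W_{z,h}=\omega_\sigma$ with $\sigma_g=y(g,z,h)$, and let the helpers cancel $J$. By (3), the response to test $(g,z,h)$ is $f_g(W_{z,h})-f_g(\omega^g)$ plus a constant. Take this constant as $\theta$. By (2), the neuron realizes the labels. ∎

A helper may have only a few available values, while the interference is large. The next lemma lets many classes share their helpers.

**Lemma 4.** *For integers $1\le M\le K$, there is a list of at most $16KM^{4/5}$ sets $E_l\subseteq[K]$ such that every $\nu:[K]\to\mathbb Z$ with $|\nu|\le M$ equals $\sum_l\varepsilon_l\mathbf 1_{E_l}$ for some $\varepsilon_l\in\{-1,0,1\}$.*

*Proof.* Choose $N=4^s$ with $N\le M^{4/5}<4N$. Split $[K]$ into at most $2K/N$ batches of size at most $N$. It suffices to find $8NM^{4/5}$ sets for each batch. Extending $\nu$ by zero and restricting the sets afterwards, we may take the batch to be $\mathbb F_2^s\times\mathbb F_2^s$.

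Let $\chi_u$ be the $N$ characters of this group, and put $\tilde\chi_u(y,y')=(-1)^{y\cdot y'}\chi_u(y,y')$. Both families consist of $\pm1$-valued functions, and both are orthonormal bases for the uniform probability measure. Summing first over $y$ shows that $|\langle\chi_u,\tilde\chi_v\rangle|=N^{-1/2}$ for all $u,v$.

Put $\lambda=MN^{-1/4}\le\sqrt2M^{4/5}$, and expand $\nu$ in the first basis. The squared coefficients sum to at most $M^2$. Hence the coefficients of modulus greater than $\lambda$ have total modulus at most $M^2/\lambda$. Re-expand their part of $\nu$ in the second basis. The new coefficients have modulus at most $M^2/(\lambda\sqrt N)=\lambda$.

Thus $\nu$ is a combination of $2N$ fixed sign functions with coefficients in $[-\lambda,\lambda]$. Round these coefficients toward zero. The remainder is integer-valued and bounded by $2N$. It is therefore enough to list $\lfloor\lambda\rfloor$ copies of the two level sets of each sign function, and $2N$ copies of each singleton. This uses at most $4N\lambda+2N^2\le8NM^{4/5}$ sets. ∎

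**Lemma 5.** *There is an absolute constant $C$ such that every $S$ with a $(b,t)$-reader satisfies, for all $d\ge1$,*
$$V_S(d)\ge bd\,\big(1-C\,bt2^b\,d^{-1/55}\big).$$

*Proof.* Put $R=bt2^b$ and $\varepsilon=\frac12CRd^{-1/55}$. We may assume $\varepsilon\le\frac12$, since otherwise there is nothing to prove. For large $C$, this makes $d$ large and gives $t\le d^{1/55}$. By Bertrand's postulate there is a prime $q\in[d^{5/11},2d^{5/11}]$. Put $m=\lfloor(1-\varepsilon)d/q^2\rfloor$, so that $1\le m\le d^{1/11}$.

Group the terms in (4) by weight value. This writes the $A_{ga}$ as $2R$ terms in total, and the $B_g$ as another $2R$ terms, each of the form
$$\nu\cdot T(x,\omega),\qquad x\in\{x_{ga},x'_{ga}\},\quad\omega\in\Omega .$$
Only the integer-valued function $\nu$ depends on the storage weights. For $A_{ga}$ it is a function on $qm$ classes and is bounded by $qm$. For $B_g$ it is a function on $q^2$ classes and is bounded by $m$.

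For each term, apply Lemma 4 to its classes. For each set $E_l$, viewed as a union of classes, install the helper $(x,E_l)$. By (5), weights in $\{\omega,w_0\}$ let this helper contribute $0$ or $\pm T(x,\omega)\mathbf 1_{E_l}$, up to a constant. So the helpers can cancel $J$ exactly, and their number is
$$H\le32R\big((qm)^{9/5}+q^2m^{4/5}\big)=O\big(Rd^{54/55}\big).$$

If $C$ is large enough, then $btqm+2H\le\varepsilon d$ and $q^2\le\varepsilon d$. Lemma 3 now gives
$$V_S(d)\ge bq^2m\ge b\big((1-\varepsilon)d-q^2\big)\ge(1-2\varepsilon)bd.\qquad∎$$

*Proof (of Theorem 1).* Lemmas 2 and 5 give $\liminf V_S(d)/d\ge b$ for every positive integer $b$ with $2^b\le r+1$.

For the upper bound, let $r<\infty$ and let $X^1,\dots,X^n$ be shattered. By (1), the vectors $(Y(X^i,W)-\theta)_{i\le n}$ lie in an affine subspace of dimension at most $rd+1$. They meet every open orthant. A proper affine subspace of $\mathbb R^n$ lies in a hyperplane $\langle\xi,y\rangle=\tau$ with $\xi\ne0$ and $\tau\le0$, so it misses an open orthant on which all $\xi_iy_i\ge0$. Hence $n\le rd+1$. ∎

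The upper bound is attained by the inner product on $\mathcal X=\mathcal W=\mathbb R^r$. Section 5.3 shows that the lower bound is attained whenever $r+1$ is a power of two.

## 4 Continuous Similarity Measures

Theorem 1 gives no rate of growth when $r=\infty$, because clearing denominators in Lemma 2 can make $t$ arbitrarily large. Continuity gives control of $t$.

### 4.1 The Gap between $d$ and $d\log d$

**Theorem 6 (Capacity Gap).** *Let $\mathcal X$ be an interval, and let $S$ have rank $r$ and be continuous in $x$.*

*(a) There is an absolute constant $c>0$ such that, for all $d\ge1$,*
$$V_S(d)\ge c\,d\log_2\min(r+1,d).$$

*(b) If $\mathcal X$ and $\mathcal W$ are compact intervals, $S$ is jointly continuous and $r=\infty$, then for all $d\ge16$,*
$$V_S(d)\ge d\Big(\tfrac12\log_2d-3\log_2\log_2d-5\Big).$$

We obtain short readers from the following result.

**Theorem 7 ([16, Theorem 3]).** *If $\Gamma\subset\mathbb R^k$ is compact and connected and its affine hull is $\mathbb R^k$, then the sum $\Gamma+\dots+\Gamma$ of $k$ copies has nonempty interior.*

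**Lemma 8.** *If $\mathcal X$ is an interval, $S$ is continuous in $x$ and $2\le2^b\le r+1$, then $S$ has a $(b,2^b-1)$-reader.*

*Proof.* Put $k=2^b-1$. Choose $w_1,\dots,w_k$ so that the functions $T(\cdot,w_i)$ are linearly independent. Then the curve $\gamma(x)=(T(x,w_i))_{i\le k}$ spans $\mathbb R^k$, and $\gamma(x_0)=0$. Apply Theorem 7 to the image of a compact subinterval containing $x_0$ and $k$ points whose images form a basis. It follows that the sums
$$\sum_{a=1}^k\big[\gamma(x_a)-\gamma(x'_a)\big]$$
cover a neighborhood of the origin.

Label $w_0,\dots,w_k$ as the $\omega_\sigma$, with $w_0$ corresponding to $\sigma=0$. For small $\varepsilon>0$ and each $g$, the vector $(\varepsilon\sigma_g)_{\sigma\ne0}$ is one of these sums. This gives $f_g(\omega_\sigma)=\varepsilon\sigma_g$ for all $\sigma$. ∎

*Proof (of Theorem 6).* (a) We may assume $r\ge1$. Put $b=\lfloor\log_2\min(r+1,d^{1/120})\rfloor$ and $t=2^b-1$. Then $bt2^b\le d^{1/60}\log_2d$. For $d$ above an absolute constant, $b\ge1$ and Lemmas 5 and 8 give
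$$V_S(d)\ge\tfrac12bd\ge\tfrac1{480}\,d\log_2\min(r+1,d).$$
The remaining values of $d$ are covered by $V_S(d)\ge1$ after decreasing $c$.

(b) We make the interference so small that one helper per class suffices.

Split $\mathcal X$ into two closed halves. They share a point, so $U_S$ is the sum of the corresponding spaces for the two halves. One half therefore has infinite rank. Repeating this gives nested intervals $I$, shrinking to a point, such that $S$ has infinite rank on each $I\times\mathcal W$. Take that point as $x_0$. By uniform continuity, $\eta(I)=\max_{I\times\mathcal W}|T|$ tends to zero as $I$ shrinks.

Fix $x_*\in\mathcal X$ and $w_*\in\mathcal W$ with $\Delta=|T(x_*,w_*)|>0$. By (5) and the intermediate value theorem, a helper $(x_*,E)$ can contribute $\mu\mathbf 1_E$, up to a constant, for any $\mu\in[-\Delta,\Delta]$.

Let $b$ be the largest positive integer with $4b^64^b\le d$. Then $b+1\le\frac12\log_2d$. Together with the maximality of $b$, this gives
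$$b>\tfrac12\log_2d-3\log_2\log_2d+1.$$
It is enough to prove $V_S(d)\ge(b-6)d$, and we may assume $b\ge7$. Choose
$$t=2^b-1,\qquad q\in[b^22^b,\,2b^22^b]\ \text{prime},\qquad m=\lfloor(1-5/b)d/q^2\rfloor .$$
Then $q^2\le d/b^2$, $m\ge1$ and $btqm\le d/b$.

Take the reader of Lemma 8 for the restriction of $S$ to $I\times\mathcal W$. By (4), $|A_{ga}|\le qm\,\eta(I)$ and $|B_g|\le t(m+2)\,\eta(I)$. Choose $I$ so that both bounds are at most $\Delta$. One helper $(x_*,E)$ for each class $E$ of each $A_{ga}$ and each $B_g$ then cancels $J$, so $H=b(tqm+q^2)$. The number of coordinates in Lemma 3 is
$$q^2m+3btqm+2bq^2\le\Big(1-\frac5b+\frac3b+\frac2b\Big)d=d.$$
Hence $V_S(d)\ge bq^2m\ge(b-5)d-bq^2\ge(b-6)d$. ∎

No singularity of $S$ is used. Part (b) applies to a Gaussian similarity on an arbitrarily short interval, and to an arbitrarily small continuous perturbation of $xw$ that has infinite rank.

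### 4.2 Continuity Is Needed

**Theorem 9.** *For every function $G$ with $G(d)\to\infty$, there is a measure $S$ of infinite rank such that $V_S(d)\le G(d)\,d$ for all large $d$.*

*Proof.* Choose positive integers $a_1,a_2,\dots$ with $a_{i+1}\ge3a_i$, such that $G(d)\ge i+2$ whenever $4d\ge2^{2a_i/3}$. On pairs of positive integers define
$$S(i,j)=2^{a_i+a_j}(1+\delta_{ij}).$$
The leading square submatrices of $(1+\delta_{ij})$ are nonsingular, so $S$ has infinite rank.

For large $d$, let $k\ge1$ be the largest index with $2^{2a_k/3}\le4d$. Let $S_k$ be obtained from $S$ by omitting $\delta_{ij}$ for $i>k$. It has rank at most $k+1$. We claim that, for every $W$, the two measures order all inputs in the same way.

A difference of two responses has the form $\sum c_{ij}S(i,j)$ with integers satisfying $\sum|c_{ij}|\le2d$. The same coefficients appear for $S_k$. If $c_{ii}=0$ for all $i>k$, the two sums agree. Otherwise let $l>k$ be the largest index with $c_{ll}\ne0$, and note that $4d<2^{2a_l/3}$.

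The terms with $\max(i,j)>l$ have the same total for both measures, and this total is a multiple of $2^{3a_l}$. All other terms have total modulus at most $4d\,2^{2a_l}<2^{3a_l}$. So if the first total is nonzero, it determines both signs. If it is zero, the $(l,l)$ term has modulus at least $2^{2a_l}$, while the remaining terms have total modulus at most $4d\,2^{4a_l/3}<2^{2a_l}$. Both sums then have the sign of $c_{ll}$.

This proves the claim. Hence $V_S(d)=V_{S_k}(d)\le(k+1)d+1\le G(d)\,d$. ∎

Replacing $S(i,j)$ by $S(\lfloor x\rfloor,\lfloor w\rfloor)$ gives the same example on the interval $[1,\infty)$.

### 4.3 Capacity per Weight

Let $b_s$ be the supremum of the $b$ for which some $b$ functions of the form $\sum_{j\le s}\psi_j(W_j)$, with all $\psi_j\in U_S$, take all $2^b$ strict sign patterns on $\mathcal W^s$.

**Theorem 10.** *If $\mathcal W$ is an interval and $S$ is continuous in $w$, then*
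$$\lim_{d\to\infty}\frac{V_S(d)}d=\sup_s\frac{b_s}s.$$
*In particular, the limit exists in $[0,\infty]$ and depends only on the space $U_S$.*

*Proof.* Both sides vanish if $r=0$, so let $r\ge1$. Regard a block of $s$ coordinates as one coordinate, with the measure $S'(X,W)=\sum_{j\le s}S(X_j,W_j)$. The space $U_{S'}$ consists of the functions in the definition of $b_s$, and $V_S(d)\ge V_{S'}(\lfloor d/s\rfloor)$. Lemmas 2 and 5 give $\liminf V_S(d)/d\ge b_s/s$.

Conversely, let $X^1,\dots,X^n\in\mathcal X^d$ be shattered, and let $X^0=(x_0,\dots,x_0)$. The functions $Y(X^i,W)-Y(X^0,W)-\tau$ take all strict sign patterns, using finitely many values of $\tau$. The space $U_S$ contains the constants and a nonconstant continuous function. So it contains a function $\psi$ whose range includes all these values. Substituting $\tau=\psi(W_{d+1})$ shows that $V_S(d)\le b_{d+1}$, which gives the matching bound on the upper limit. ∎

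When $r$ is finite, $r+1$ suitable input values already generate $U_S$. Quantizing the inputs to these values therefore leaves the capacity per weight unchanged.

## 5 Applications

### 5.1 From $\ell_2$ to $\ell_1$

Let $S=-|x-w|^p$ on $[0,1]^2$, where $p>0$. If $p$ is an even integer, $S$ is a polynomial and has finite rank. Otherwise take distinct interior points $w_0,\dots,w_k$. Among the functions $T(\cdot,w_i)$, $i\in[k]$, only the $i$-th fails to be infinitely differentiable at $w_i$. They are therefore linearly independent, and $r=\infty$.

By Theorem 6(b), the $\ell_p$ neuron has capacity at least $(\frac12-o(1))d\log_2d$, uniformly over all real $p>0$ other than the even integers. In the training schedule of [1], the capacity is $d+1$ at $p=2$ and obeys this superlinear bound as soon as $p<2$. For $p\ge1$ this is also a lower bound for $\ell_p$ balls in $\mathbb R^d$, where the lower bounds of [12] are linear in $d$.

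More generally, let $S=\phi(x-w)$ on $\mathbb R^2$ with $\phi$ continuous. The translates of $\phi$ span a finite-dimensional space exactly when $\phi$ is an exponential polynomial, that is, a finite linear combination of functions $x^ke^{\lambda x}$ with $\lambda\in\mathbb C$ [18]. Thus $V_S(d)=O(d)$ for exponential polynomials, and $V_S(d)=\Omega(d\log d)$ for every other continuous $\phi$.

### 5.2 Multiplication-Free Neurons

Any finite expression in $x$ and $w$ built from constants, sums, differences, fixed scalings such as shifts, minima and maxima is continuous and piecewise affine. Examples are $-|x-w|$, $\min(x,w)$ and Mitchell's approximate product [3] on a compact range of positive numbers.

**Theorem 11.** *Let $S$ be continuous on a compact rectangle and affine on each of finitely many polygons covering it. Either $S=u(x)+v(w)$ and $V_S(d)=1$, or*
$$\big(\tfrac12-o(1)\big)d\log_2d\le V_S(d)\le(1+o(1))\,d\log_2d.$$

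*Proof.* Choose finitely many lines such that $S$ is affine on each cell of their arrangement. Suppose that the affine pieces differ across an edge parallel to neither axis. Near an interior point of this edge, $S$ is an affine function plus $\kappa|x-\lambda w-\mu|$ with $\kappa\lambda\ne0$. The argument of Section 5.1 gives $r=\infty$, and Theorem 6(b) gives the lower bound.

If there is no such edge, $S$ is affine on each rectangle of an axis-parallel grid. The mixed difference $T(x,w)$ is then a signed sum of mixed differences of affine functions, so $T=0$. Thus $r=0$ and $V_S(d)=1$.

The upper bound is the usual counting argument. Let each $S(x,\cdot)$ have at most $k$ breakpoints, and let $n\ge d+1$ inputs be shattered. Their breakpoints cut $\mathcal W^d$ into at most $(kn+1)^d$ boxes. On each box the $n$ quantities $Y-\theta$ are affine in $d+1$ variables, so they take at most $(en/(d+1))^{d+1}$ strict sign patterns. The product of these two bounds is at least $2^n$. With $\alpha=n/(d+1)$, this gives
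$$\alpha\le\log_2(d+1)+2\log_2\alpha+\log_2(e(k+1)),$$
and hence $\alpha\le(1+o(1))\log_2d$. ∎

So no continuous piecewise affine substitute for the product avoids the logarithmic factor, unless inputs and weights do not interact at all.

### 5.3 Quantized Neurons

If $\mathcal W$ is finite, each weight vector yields at most $n+1$ labellings of $n$ inputs. A shattered set therefore satisfies
$$2^n\le(n+1)\,|\mathcal W|^d.\tag{6}$$
Combining (6) with Theorem 1, every lookup table with $b$-bit weights and the maximal rank $2^b-1$ has
$$V_S(d)=(b+o(1))\,d\qquad(d\to\infty).$$
Asymptotically, every stored bit is used.

The quantized adder on $\{0,\dots,2^b-1\}$ is such a table. With $x_0=w_0=0$ it has $T(x,w)=2\min(x,w)$, which has rank $2^b-1$. An exact $b$-bit multiplier has rank one, so its capacity is $(1+o(1))d$ for every $b$. All responses in this comparison are integers, so the separation does not rely on infinite precision.

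Finally, consider the adder with inputs in $[0,1]$ and $r+1$ interior weight levels. It is continuous in $x$, and it has rank $r$ by the argument of Section 5.1. By (6) and Theorem 11, its capacity is $O(d\log\min(r+1,d))$ for $r\ge1$ and $d\ge2$. Theorem 6(a) is thus optimal up to its constant. Among continuous measures of a given rank, the adder has the smallest possible order of capacity.

## 6 Conclusion

A neuron that sums coordinatewise similarities has linear capacity exactly when its similarity measure is an inner product of finitely many fixed features. For continuous measures on intervals, the next possible order is $d\log d$, and the adder neuron attains it.

These are worst-case statements. The shattered sets are specially constructed, and our lower bounds exceed $d+1$ only for very large $d$, so they do not predict test error on natural images. Two quantitative questions remain. Theorems 6(b) and 11 place the least leading constant of $d\log_2d$, over continuous measures of infinite rank on compact rectangles, between $\frac12$ and $1$, and we have not determined it. For $1<p<2$, we have not proved a matching $O(d\log d)$ upper bound for the $\ell_p$ neuron.
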